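\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\title{The optimal cost of testing halfspaces\\ without trusting the Gaussian assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halfspaces over $\R^n$ can be tested with a constant number of queries if the data is promised to be Gaussian, while nearly $n$ queries are needed with no promise. What does it cost to use the Gaussian assumption without trusting it? Chen, Ferreira Pinto, Harms and Servedio formalized this question as \emph{distribution-robust testing} and gave a non-adaptive tester with $O(n^{2/3})$ queries. They conjectured that the non-adaptive complexity lies between $\Omega((n/\log n)^{1/3})$ and $O(\sqrt n)$, that the adaptive complexity is $\Theta(\log n)$, and that sample-based testers need $\Omega(n)$ samples.

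We prove all three parts of the conjecture and close the gap that it leaves. For every sufficiently small constant proximity parameter, the non-adaptive complexity is $\Theta((n/\log n)^{1/3})$.

The proofs build on two ideas from the work of Rubinfeld and Vasilyan on testable learning. The tester certifies a moment bound, in every direction, for a truncation of the unknown distribution. We show that this bound allows many samples to be hidden in a single query, so that one precise measurement checks all of them. The matching lower bound replaces the Gaussian by the uniform distribution on a large random set.
\end{abstract}

\section{Introduction.}
\subsection{Motivation.}

Suppose we can draw samples from a distribution $D$ on $\R^n$ and query a function $f:\R^n\to\{\pm1\}$. We want to know whether $f$ is a halfspace or disagrees with every halfspace on more than an $\epsilon$ fraction of $D$. If $D$ is the standard Gaussian, $\poly(1/\epsilon)$ queries suffice \cite{MORS10}. If $D$ is arbitrary, $\tilde\Omega(n)$ queries are necessary \cite{CP22}, which is about the cost of learning. The Gaussian assumption is therefore very valuable, but no finite sample can verify it.

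Rubinfeld and Vasilyan \cite{RV23} met the same difficulty in agnostic learning. Their solution was to check only those consequences of the assumption that the algorithm needs. Chen, Ferreira Pinto, Harms and Servedio \cite{CFHS26a,CFHS26b} defined the corresponding model for property testing. A \textbf{distribution-robust tester} may decline to answer when $D$ is not Gaussian, but any answer that it gives must be correct, whatever $D$ is.

They proved that $O(n^{2/3}/\epsilon^{38})$ non-adaptive queries suffice for halfspaces, and that a tester which sees only labeled samples needs $\Omega(n^{2/3})$ of them. They left the true complexities open and stated Conjecture 1.9 of \cite{CFHS26a}, which is summarized in Table \ref{table}. We determine all three complexities up to constant factors. The \emph{cost} of a tester is its number of samples plus its number of queries.

\begin{thm}[\textbf{Main theorem}]\label{thm:main}
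Fix $\epsilon\in(0,1/25]$. The optimal cost of a distribution-robust halfspace tester for the standard Gaussian on $\R^n$ is
\begin{itemize}
\item $\Theta((n/\log n)^{1/3})$ for non-adaptive testers,
\item $\Theta(\log n)$ for adaptive testers,
\item $\Theta(n)$ for sample-based testers.
\end{itemize}
\end{thm}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & Non-adaptive & Adaptive & Sample-based\\ \midrule
Proved in \cite{CFHS26a} & $O(n^{2/3})$ & $O(n^{2/3})$ & $\Omega(n^{2/3})$\\
Conjectured in \cite{CFHS26a} & $\Omega((n/\log n)^{1/3})$ and $O(\sqrt n)$ & $\Theta(\log n)$ & $\Omega(n)$\\
This work & $\Theta((n/\log n)^{1/3})$ & $\Theta(\log n)$ & $\Theta(n)$\\ \bottomrule
\end{tabular}
\caption{The cost of distribution-robust halfspace testing for small constant $\epsilon$.}\label{table}
\end{table}

The authors of \cite{CFHS26a} report that the conjectured bounds were claimed by the model GPT 6 Astra, and that they did not verify them. The statements in the middle row are due to that source. We have not seen any arguments for them. Our non-adaptive upper bound is polynomially smaller than the conjectured one.

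\subsection{Our techniques.}

\paragraph{Measuring margins.}
If $f$ is a halfspace, scanning a line through $x$ with step $\delta$ gives the signed distance from $x$ to the boundary, its \emph{margin}, to precision $\delta$. This takes about $1/\delta$ queries. For general $f$, a linearity test ensures that the measurement at a \emph{Gaussian} point is within $O(\delta)$ of a fixed affine function. It remains to check that the margins measured at samples $y\sim D$ agree with the same function. Comparing two ways of computing the margin is the strategy of \cite{CFHS26a}. What is new is how we compare them.

\paragraph{Hiding many samples in one query.}
To check one sample, we can measure at a Gaussian point $g$ and at $g+\gamma y$, where $\gamma\approx 1/\sqrt n$ is small enough that the second point still looks Gaussian. This needs precision $1/\sqrt n$. We instead measure at
\[
g+\gamma\,(\sigma_1y_1+\dots+\sigma_my_m)
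\]
for random signs $\sigma_i$. The discrepancies of the samples now add up to about $\gamma\sqrt m$, so the cost becomes $m+1/(\gamma\sqrt m)$.

The danger is that $f$ might recognize the samples inside this point and answer accordingly. Here we follow the plan of \cite{RV23}: truncate $D$, and certify a low-degree moment bound that holds in all directions at once. We show that such a bound keeps \emph{every} function of the query point from predicting the sum of the discrepancies, even for $\gamma=c\sqrt{(\log n)/n}$. Balancing the two terms of the cost gives $(n/\log n)^{1/3}$.

\paragraph{Lower bounds.}
As in the lower bounds of \cite{RV23}, we let $D$ be uniform on a random set that is too large for the tester to see a point twice. The function $f$ is a halfspace whose normal vector is corrected once for each support point that it recognizes in the query. Recognition is reliable once the correlation exceeds $C\sqrt{(\log n)/n}$, so the same threshold governs both bounds.

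\subsection{Comments on the model.}

\paragraph{What does non-adaptive mean?}
There are two conventions. The queries may depend on the unlabeled samples only, or also on the labels of the samples. Our tester obeys the first convention and our lower bound allows the second, so Theorem \ref{thm:main} holds under both.

\paragraph{What is counted?}
The lower bounds charge for samples as well as queries. They do not address testers with unlimited free samples. All functions are Borel measurable and arithmetic is exact. We have not optimized the absolute constants.

\subsection{Related work.}

\paragraph{Testing halfspaces.}
Under the Gaussian promise, sample-based testing takes $\tilde\Theta(\sqrt n)$ samples \cite{BBBY12,Har19}. For sample-based testing with no promise, see \cite{CFHPS26}. Truncation and spectral bounds also appear in \cite{CFHS26a}, where they control the variance of an estimator. The check that few margins are small comes from that paper, as does the idea of pairing label noise with extra variance along the normal vector in a hard instance.

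\paragraph{Other tools.}
Linearity testing and self-correction go back to \cite{BLR93}, and were studied over $\R^n$ in \cite{FY20,ABFKY23}. We need a version that tolerates additive error with no loss in the dimension, and we prove one below. Our moment lemma uses a birthday argument on a graph, in the spirit of \cite{DR11}. The threshold $\sqrt{\log n}$ is familiar from the detection of sparse signals \cite{DJ04}.

\section{Preliminaries.}
\subsection{Standard definitions.}

We write $\N=\N(0,I_n)$, and $|x|$ for the Euclidean norm. A \emph{halfspace} is a function $\sign(w\cdot x-\theta)$, where $\sign(0)=1$ and $w=0$ is allowed. We say that $f$ is \emph{$\epsilon$-far under $D$} if $\Pr_{y\sim D}[f(y)\ne f'(y)]>\epsilon$ for every halfspace $f'$.

\begin{defn}[\cite{CFHS26a}]
Consider an algorithm with sample access to $D$ and query access to $f$. It is a \emph{distribution-robust tester} if it outputs Accept, Reject or Tantrum, and with probability at least $3/4$ the following hold.
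\begin{enumerate}
\item \emph{(Completeness)} If $f$ is a halfspace, it does not output Reject.
\item \emph{(Soundness)} If $f$ is $\epsilon$-far under $D$, it does not output Accept.
\item \emph{(Assertiveness)} If $D=\N$, it does not output Tantrum.
\end{enumerate}
It is a \emph{picky tester} if it accepts with probability at least $3/4$ when $D=\N$ and $f$ is a halfspace, and with probability at most $1/4$ when $f$ is $\epsilon$-far under $D$. It is \emph{sample-based} if it queries only its samples.
\end{defn}

The following reduction is from \cite{CFHS26a,CFHS26b}. Appendix \ref{app} contains a proof.

\begin{prop}\label{prop:picky}
A picky tester gives a distribution-robust tester whose cost is larger by a constant factor. The reduction preserves non-adaptivity.
\end{prop}

\subsection{Standard facts.}
\begin{itemize}
\item[(F1)] Halfspaces label $M$ points of $\R^n$ in at most $(M+1)^{n+1}$ ways. If $f$ is $\epsilon$-far under $D$, then with probability at least $0.9$ no halfspace fits $O((n/\epsilon)\log(1/\epsilon))$ labeled samples \cite{BEHW89}. Checking for such a halfspace is thus a sample-based distribution-robust tester.
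\item[(F2)] Let $g,g'\sim\N$ be independent, let $z=(g+g')/\sqrt2$, and let $U\phi(z)=\E[\phi(g)\mid z]$. The operator $U$ multiplies the degree-$j$ Hermite component by $2^{-j/2}$, and $\|U\phi\|_3\le\|\phi\|_2$ \cite[Chapter 11]{OD14}.
\item[(F3)] A linear combination of independent log-concave variables is log-concave. A log-concave density on $\R$ with variance $s^2$ is at most $1/s$ \cite{LV07}.
\item[(F4)] For $m\le\nu$, the Gram matrix of $m$ independent standard Gaussian vectors in $\R^\nu$ has the Wishart law $W_\nu$, with density proportional to $\det(A)^{(\nu-m-1)/2}e^{-\operatorname{tr}(A)/2}$. Its determinant is distributed as a product of independent variables $\chi^2_\nu,\dots,\chi^2_{\nu-m+1}$ \cite[Section 3.2]{Mui82}.
\end{itemize}

\section{An optimal tester for halfspaces.}

For $\phi:\R^n\to\R$, define the \emph{defect}
\[
\Delta\phi(g,g')=\sqrt2\,\phi\Big(\frac{g+g'}{\sqrt2}\Big)-\phi(g)-\phi(g').
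\]
It vanishes when $\phi$ is linear. We describe the non-adaptive and adaptive testers together.

\medskip\noindent\textbf{Picky tester $\T$:}
\begin{itemize}
\item \textbf{Parameters.} Let $\epsilon\le1/4$, and let $C$ be a sufficiently large absolute constant. Put
\[
\kappa=\epsilon/100,\qquad h=10^{-11}\kappa\sqrt\epsilon,\qquad B=C\sqrt{\ln(1/\epsilon)},\qquad \eta=10^{-18},\qquad \delta=h\gamma\sqrt m,
\]
where $m$ and $\gamma$ depend on the version.
\begin{itemize}
\item \emph{Non-adaptive}, for $n\ge(C/\epsilon)^{32}$: \ $m=\lceil(n/\ln n)^{1/3}\rceil$ and $\gamma^2=(\ln n)/(100n)$.
\item \emph{Adaptive}, for $n\ge C\ln(1/\epsilon)$: \ $m=\lceil16/\epsilon\rceil$ and $\gamma^2=10^{-5}/(mn)$.
\end{itemize}
\item \textbf{Measurements.} Draw one direction $a\sim\N$. For $\rho\in\{h,\delta\}$ define
\[
L_\rho(x)=\frac\rho2\sum_{|j|\le\lceil B/\rho\rceil}f(x+j\rho a).
\]
In the adaptive version, $L_\rho(x)$ is instead the value found by a fixed binary search that treats the summands as monotone in $j$. In both versions $|L_\rho|\le2B$. Put
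\[
\beta(x)=L_h(x)-L_h(0),\qquad \ell(x)=L_\delta(x)-L_\delta(0).
\]
\item \textbf{Steps.} Every step uses fresh randomness.
\begin{enumerate}
\item Draw $\lceil C/\epsilon\rceil$ samples. If one of the two labels has frequency at most $\epsilon/2$, \textbf{accept}.
\item Call $y$ \emph{bad} if $|y|>2\sqrt n$ or $f(y)L_h(y)<\kappa$. Draw $\lceil C/\epsilon\rceil$ samples, and \textbf{reject} if more than an $\epsilon/6$ fraction are bad.
\item (Non-adaptive version only.) Draw samples $y_1,\dots,y_m,y_1',\dots,y_m'$. \textbf{Reject} if $|y_i\cdot y_j'|>n^{0.55}$ for some $i,j$.
\item Repeat $10/\eta$ times: draw $g,g'\sim\N$, and \textbf{reject} if $|\Delta\ell(g,g')|>7\delta$.
\item Repeat $500$ times: draw $g\sim\N$, samples $y_1,\dots,y_m$ and uniform signs $\sigma_1,\dots,\sigma_m$. Compute
\[
\Lambda=\frac{\ell\big(g+\gamma\sum_i\sigma_iy_i\big)-\ell(g)}{\gamma}-\sum_i\sigma_i\beta(y_i),
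\]
and \textbf{reject} if $|\Lambda|>1000h\sqrt m$.
\item \textbf{Accept.}
\end{enumerate}
\end{itemize}

\begin{thm}[\textbf{Upper bounds}]\label{thm:upper}
Both versions of $\T$ are picky testers. Consequently, for all $n\ge2$ and $\epsilon\le1/4$, there is a non-adaptive distribution-robust tester of cost
\[
O\Big(\epsilon^{-3/2}\sqrt{\log(1/\epsilon)}\cdot(n/\log n)^{1/3}\Big)+\poly(1/\epsilon),
\]
and an adaptive one of cost $O(\log n+\epsilon^{-1}\log^2(1/\epsilon))$.
\end{thm}

The proof rests on three lemmas, which are proved in Section \ref{sec:lemmas}. The first says that Step 3 certifies a moment bound for a truncation of $D$. The second extracts a linear function from Step 4. The third says that the moment bound hides the samples in Step 5.

\begin{lem}[\textbf{Moment lemma}]\label{lem:moment}
Let $n$ be sufficiently large and $m\ge n^{0.32}$. Suppose $D$ passes Step 3 with probability at least $0.1$. Then there is a set $G_0$ with $D(G_0)\ge1-2m^{-0.1}$ such that, for $G=G_0\cap\{|y|\le2\sqrt n\}$ and every unit vector $v$,
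\[
\E_{y\sim D}\big[(v\cdot y)^2\,\one_G(y)\big]\le n^{0.6}.
\]
\end{lem}

\begin{lem}[\textbf{Linearity lemma}]\label{lem:linear}
Let $\phi:\R^n\to\R$ be bounded, let $d>0$, and let $\eta=10^{-18}$. Suppose $\Pr_{g,g'\sim\N}[|\Delta\phi(g,g')|>d]\le\eta$. Then some $u\in\R^n$ satisfies
\[
\Pr_{g\sim\N}\big[|\phi(g)-u\cdot g|>10^8d\big]\le3\eta.
\]
\end{lem}

\begin{lem}[\textbf{Hiding lemma}]\label{lem:hide}
Let $G\subseteq\{|y|\le2\sqrt n\}$ satisfy $\E_{y\sim D}[(v\cdot y)^2\one_G(y)]\le\lambda$ for all unit vectors $v$. Put $K=\lambda\sinh(4\gamma^2n)/(4n)$, and suppose that $m\ge16/\epsilon$ and $mK\le10^{-4}$. Let $\zeta:\R^n\to\R$ satisfy
\[
\Pr_{y\sim D}\big[y\in G\text{ and }|\zeta(y)|\ge\kappa\big]\ge\epsilon/2.
\]
Then for every function $r:\R^n\to\R$, with $g,y_i,\sigma_i$ drawn as in Step 5,
\[
\Pr\Big[\Big|r\Big(g+\gamma\sum_i\sigma_iy_i\Big)-\sum_i\sigma_i\zeta(y_i)\Big|>\frac{\kappa\sqrt{\epsilon m}}{20}\Big]\ge0.011.
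\]
\end{lem}

\section{Proving the three main lemmas.}\label{sec:lemmas}

\subsection{Proof of the moment lemma (Lemma \ref{lem:moment}).}

Call $y$ and $y'$ \emph{adjacent} if $|y\cdot y'|>n^{0.55}$. Let $H$ be the set of points whose neighborhood has mass greater than $m^{-1/2}$. Suppose $D(H)>m^{-1/2}$. Then, except with probability $2e^{-\sqrt m}$, some $y_i$ lies in $H$ and some $y_j'$ is adjacent to it. This contradicts the hypothesis, so $D(H)\le m^{-1/2}$.

For $y\notin H$, let $d(y)$ be the mass of the neighbors of $y$ outside $H$. For $y\in H$, let $d(y)=0$. Put $p=\E\, d(y)$, and let $Y$ count the adjacent pairs $(y_i,y_j')$ with both points outside $H$. Then $\E Y=m^2p$. Since $d\le m^{-1/2}$,
\[
\operatorname{Var}Y\le m^2p+2m^3\,\E\, d(y)^2\le3m^{2.5}p.
\]
If $p\ge m^{-1.4}$, Chebyshev's inequality gives $\Pr[Y=0]\le3m^{-0.1}<0.1$, again a contradiction. So $p<m^{-1.4}$. By Markov's inequality, the set $G_0=\{y\notin H:d(y)\le m^{-1.3}\}$ has mass at least $1-2m^{-0.1}$.

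Every $y\in G$ now satisfies
\[
\E_{y'}\big[|y\cdot y'|\one_G(y')\big]\le n^{0.55}+4n\,m^{-1.3}\le n^{0.6}.
\]
Let $\lambda$ be the top eigenvalue of $\E[yy^\top\one_G(y)]$, with unit eigenvector $v$. Put $s(y)=(v\cdot y)\one_G(y)$, so that $\E[s(y)y]=\lambda v$ and $\E s^2=\lambda$. Using $|s(y)s(y')|\le(s(y)^2+s(y')^2)/2$ on $G\times G$, we get
\[
\lambda^2=\E\big[s(y)s(y')\,(y\cdot y')\big]\le n^{0.6}\,\E s^2=n^{0.6}\lambda.
\]
Hence $\lambda\le n^{0.6}$. \qed

\subsection{Proof of the linearity lemma (Lemma \ref{lem:linear}).}

We use two observations. Throughout, $z=(g+g')/\sqrt2$.

\emph{A small defect in $L^2$ implies closeness to a linear function.} Let $r_1$ be the degree-one Hermite component of $r\in L^2(\N)$. We have $\E[\Delta r\mid z]=\sqrt2\,r(z)-2Ur(z)$. By (F2), this multiplies the degree-$j$ component by $\sqrt2-2^{1-j/2}$, which exceeds $1/3$ in absolute value for $j\ne1$. Therefore
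\begin{equation}\label{eq:l2}
\|r-r_1\|_2\le3\|\Delta r\|_2.
\end{equation}

\emph{Self-correction shrinks the exceptional set.} Let $r$ differ from $\phi$ by a linear function, so that $\Delta r=\Delta\phi$. Suppose $A=\{|r|>b\}$ has measure at most $p$. By (F2) and Markov's inequality, $U\one_A(z)\ge1/4$ with probability at most $64p^{3/2}$. Also, $\Pr[|\Delta r|>d\mid z]\ge1/2$ with probability at most $2\eta$. Every other $z$ has a representation $(g+g')/\sqrt2$ with $g,g'\notin A$ and $|\Delta r(g,g')|\le d$. Therefore
\begin{equation}\label{eq:boost}
\Pr\big[|r(z)|>2b+d\big]\le64p^{3/2}+2\eta.
\end{equation}

Call $b$ \emph{achievable} if $\Pr[|\phi(g)-u\cdot g|>b]\le3\eta$ for some $u$. Since $\phi$ is bounded, some $b$ is achievable. Given such $b$ and $u$, let $r(x)=\phi(x)-u\cdot x$, and let $\bar r$ be $r$ clipped to $[-b,b]$. We have $|\Delta\bar r|\le4b$ always, and $|\Delta\bar r|\le d$ except with probability $10\eta$. By \eqref{eq:l2},
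\[
\|\bar r-\bar r_1\|_2\le3\,(d+13\cdot10^{-9}b).
\]
Take $p=10^{-12}/16$, so that $64p^{3/2}=\eta$, $3\eta\le p/2$ and $\sqrt{2/p}\le6\cdot10^6$. By Chebyshev's inequality, and because $r=\bar r$ except with probability $3\eta$,
\[
\Pr\big[|r-\bar r_1|>1.8\cdot10^7d+b/4\big]\le p.
\]
Applying \eqref{eq:boost} to $r-\bar r_1$ shows that $4\cdot10^7d+b/2$ is achievable. Iterating this map drives $b$ to $8\cdot10^7d$, so $10^8d$ is achievable. \qed

\subsection{Proof of the hiding lemma (Lemma \ref{lem:hide}).}

We first bound what a query reveals about one sample.

\begin{prop}\label{prop:one}
Let $s:\R^n\to\R$ be bounded and vanish outside $G$, and let $\varphi:\R^n\to\mathbb C$ satisfy $|\varphi|\le1$. For independent $g\sim\N$, $y\sim D$ and a uniform sign $\sigma$,
\[
\big|\E[\sigma\,s(y)\,\varphi(g+\gamma\sigma y)]\big|^2\le K\,\E s^2.
\]
\end{prop}

\begin{proof}
Changing variables in the Gaussian integral, the expectation equals $\E[\varphi(g)R(g)]$, where
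\[
R(g)=\E_{y,\sigma}\big[\sigma\,s(y)\exp(\gamma\sigma\,g\cdot y-\gamma^2|y|^2/2)\big].
\]
By Cauchy--Schwarz, its squared modulus is at most
\[
\E R^2=\E_{y,y'}\big[s(y)s(y')\sinh(\gamma^2\,y\cdot y')\big]=\sum_{j\text{ odd}}\frac{\gamma^{2j}}{j!}\big|\E[s(y)\,y^{\otimes j}]\big|^2.
\]
The moment bound and Cauchy--Schwarz give $|\E[\psi(y)y]|^2\le\lambda\,\E\psi^2$ for every $\psi$ that vanishes outside $G$. Apply this to $s(y)$ times each entry of $y^{\otimes(j-1)}$, and sum over the entries. The result is
\[
\big|\E[s(y)y^{\otimes j}]\big|^2\le\lambda\,\E\big[s(y)^2|y|^{2j-2}\big]\le\lambda(4n)^{j-1}\E s^2.
\]
Summing over odd $j$ finishes the proof.
\end{proof}

The function $\zeta$ may have heavy tails, so we work with characteristic functions. Let $\zeta_G=\zeta\one_G$, and define
\[
\Psi(t)=\E[1-\cos(2t\zeta_G(y))],\qquad T=\frac{2}{\kappa\sqrt{\epsilon m}}.
\]
For all real $x$ we have $1-\frac{\sin x}{x}\ge\min(x^2,1)/7$. Since $(2T\kappa)^2=16/(\epsilon m)\le1$, the average of $\Psi$ over $[0,T]$ is at least
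\[
\frac\epsilon2\cdot\frac{16}{7\epsilon m}>\frac1m.
\]
The function $\Psi$ is continuous and $\Psi(0)=0$. So there is a smallest $t\in(0,T]$ with $\Psi(t)=1/m$. Put $s(y)=\sin(t\zeta_G(y))$. Then
\[
\E s^2=\frac{\Psi(t)}2=\frac1{2m},\qquad \E\cos(t\zeta_G(y))=1-\Psi(t/2)\ge1-\frac1m.
\]

Write $X=g+\gamma\sum_j\sigma_jy_j$, and define
\[
Z=\sum_j\sigma_js(y_j),\qquad
W=\exp\Big(\ii t\sum_j\sigma_j\zeta_G(y_j)\Big),\qquad
\Phi=\exp\Big(\ii t\,r(X)-\ii t\sum_{j:\,y_j\notin G}\sigma_j\zeta(y_j)\Big).
\]
By independence, $\E Z^2=1/2$ and
\[
|\E[WZ]|=m\,\E s^2\cdot\big(\E\cos(t\zeta_G(y))\big)^{m-1}\ge\frac1{2e}>0.18.
\]

On the other hand, fix an index $j$ and condition on $(y_k,\sigma_k)$ for all $k\ne j$. When $y_j\in G$, we have $\Phi=\varphi(g+\gamma\sigma_jy_j)$ for a fixed function $\varphi$ of modulus one. When $y_j\notin G$, we have $s(y_j)=0$. So Proposition \ref{prop:one} applies to each term of $Z$, and
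\[
|\E[\Phi Z]|\le m\sqrt{K/(2m)}\le0.01.
\]
By Cauchy--Schwarz, $\E|W-\Phi|^2\ge2\cdot(0.17)^2>0.057$.

Let $p$ be the probability of the event in the lemma. Outside that event,
\[
|W-\Phi|\le t\,\Big|r(X)-\sum_j\sigma_j\zeta(y_j)\Big|\le T\cdot\frac{\kappa\sqrt{\epsilon m}}{20}=0.1.
\]
Hence $0.057\le0.01+4p$, which gives $p\ge0.011$. \qed

\section{Proof of Theorem \ref{thm:upper} via the three main lemmas.}

\subsection{Gaussian halfspaces are accepted.}

\begin{prop}
If $D=\N$ and $f$ is a halfspace, then $\T$ accepts with probability at least $0.9$.
\end{prop}

\begin{proof}
If one label has probability at most $\epsilon/4$, then Step 1 accepts with probability at least $0.99$ by the Chernoff bound. Otherwise $f(x)=\sign(w\cdot x-\theta)$ with $|w|=1$ and $|\theta|\le\sqrt{2\ln(4/\epsilon)}$. With probability at least $0.99$ we have $|w\cdot a|\in[0.01,4]$. Fix such an $a$, and define the margin
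\[
\mu(x)=\frac{w\cdot x-\theta}{|w\cdot a|}.
\]
The summands of $L_\rho(x)$ are monotone in $j$, so the two versions of $L_\rho$ agree. If $|\mu(x)|\le B$, then $L_\rho(x)=\rho\lfloor\mu(x)/\rho\rfloor+\rho/2$. Together with $|L_\rho|\le2B$, this gives
\begin{equation}\label{eq:ruler}
|L_\rho(x)-\mu(x)|\le\rho+3|\mu(x)|\,\one_{|\mu(x)|>B}.
\end{equation}

For large $C$ we have $|\mu(0)|\le B/2$. Since $\gamma^2m\le1$, every other point $x$ at which $\T$ evaluates $L_\rho$ is a centered Gaussian with covariance at most $2I$. At such a point, $\mu(x)$ is Gaussian with mean $\mu(0)$ and standard deviation at most $150$. So for large $C$,
\begin{equation}\label{eq:tail}
\Pr[|\mu(x)|>B]\le\E\big[9\mu(x)^2\one_{|\mu(x)|>B}\big]\le h^2.
\end{equation}

\emph{Step 2.} A bad point has $|\mu(y)|<2\kappa$, or $|\mu(y)|>B$, or $|y|>2\sqrt n$. These events have total probability at most $6.4\kappa+h^2+e^{-n/2}\le\epsilon/10$. The step therefore rejects with probability at most $0.01$.

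\emph{Step 3.} Each inner product exceeds $n^{0.55}$ in absolute value with probability $e^{-\Omega(n^{0.1})}$. The step rejects with probability at most $0.01$.

\emph{Steps 4 and 5.} These evaluate $\ell$ at $30/\eta+1000$ points. By \eqref{eq:tail}, with probability at least $0.99$ all of them have $|\mu|\le B$. In that case $\ell$ is within $2\delta$ of the linear function $\mu-\mu(0)$ at each of them. Step 4 then passes, because $(2+\sqrt2)\cdot2\delta<7\delta$. In Step 5,
\[
|\Lambda|\le4h\sqrt m+\Big|\sum_i\sigma_i\big(\beta(y_i)-\mu(y_i)+\mu(0)\big)\Big|.
\]
By \eqref{eq:ruler} and \eqref{eq:tail}, the last sum has second moment at most $9h^2m$. It exceeds $996h\sqrt m$ in absolute value with probability at most $10^{-5}$. A union bound over the $500$ repetitions and the earlier events completes the proof.
\end{proof}

\subsection{Far functions are rejected.}

\begin{prop}
If $f$ is $\epsilon$-far under $D$, then $\T$ accepts with probability at most $0.11$.
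\end{prop}

\begin{proof}
Both labels have probability greater than $\epsilon$, so Step 1 accepts with probability at most $0.01$. Fix any $a$. This fixes the functions $L_h$, $\beta$ and $\ell$. It suffices to show that one of Steps 2--5 rejects with probability at least $0.9$. Suppose Steps 2--4 do not. Then we have the following.
\begin{itemize}
\item The bad points have mass at most $\epsilon/4$, by the Chernoff bound.
\item We have $\Pr[|\Delta\ell|>7\delta]\le\eta$. By Lemma \ref{lem:linear}, there is $u\in\R^n$ such that the function $r(x)=(\ell(x)-u\cdot x)/\gamma$ satisfies $|r(g)|\le7\cdot10^8h\sqrt m$ except with probability $3\eta$.
\item There is a set $G=G_0\cap\{|y|\le2\sqrt n\}$, with $D(G_0)\ge1-\epsilon/4$, for which $mK\le10^{-4}$ in Lemma \ref{lem:hide}. In the non-adaptive version we have $m\ge n^{0.32}\ge(8/\epsilon)^{10}$. Lemma \ref{lem:moment} gives $\lambda=n^{0.6}$, so $mK\le n^{1/3-0.4+0.04}\le10^{-4}$. In the adaptive version we take $G_0=\R^n$ and $\lambda=4n$, so $mK=m\sinh(4\cdot10^{-5}/m)\le10^{-4}$.
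\end{itemize}

Let $\zeta(y)=\beta(y)-u\cdot y$. If $y$ is not bad and $|\zeta(y)|<\kappa$, then $f(y)=\sign(u\cdot y+L_h(0))$. Since $f$ is $\epsilon$-far from this halfspace,
\[
\Pr\big[y\in G\text{ and }|\zeta(y)|\ge\kappa\big]\ge\epsilon-\epsilon/4-\epsilon/4=\epsilon/2.
\]
So Lemma \ref{lem:hide} applies. In Step 5 the linear terms cancel, and
\[
\Lambda+r(g)=r\Big(g+\gamma\sum_i\sigma_iy_i\Big)-\sum_i\sigma_i\zeta(y_i).
\]
If a repetition passes and $|r(g)|\le7\cdot10^8h\sqrt m$, then the left side is at most $10^9h\sqrt m=\kappa\sqrt{\epsilon m}/100$ in absolute value. By Lemma \ref{lem:hide}, each repetition therefore rejects with probability at least $0.011-3\eta\ge0.01$. Step 5 rejects with probability at least $1-e^{-5}$.
\end{proof}

\subsection{Finishing the proof.}

Apart from Step 1, the tester draws $O(m)$ samples, evaluates $L_h$ at $O(m)$ points, and evaluates $L_\delta$ at $O(1)$ points. Step 1 costs $O(1/\epsilon)=O(m)$.

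In the non-adaptive version, no query point depends on a value of $f$, and an evaluation of $L_\rho$ costs $O(B/\rho)$. Since $m^3\ge n/\ln n$, we have $\gamma\sqrt m\ge1/(10m)$, and so $1/\delta\le10m/h$. The total cost is $O(mB/h)$.

In the adaptive version an evaluation costs $O(\log(B/\rho))$, and $\delta=\Theta(h/\sqrt n)$. The total cost is $O(\log n+\epsilon^{-1}\log(1/\epsilon))$.

Proposition \ref{prop:picky} turns both versions into distribution-robust testers. When $n$ is below the threshold required by $\T$, we use the tester of (F1) instead. \qed

\section{Lower bounds.}

\subsection{Theorem statements.}

\begin{thm}\label{thm:query}
For $\epsilon\le1/25$, every distribution-robust tester has cost $\Omega(\log n)$. If it chooses all its queries at once, even after seeing the labels of its samples, then it has cost $\Omega((n/\log n)^{1/3})$.
\end{thm}

\begin{thm}\label{thm:sample}
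For $\epsilon\le1/4$, every sample-based distribution-robust tester uses $\Omega(n)$ samples.
\end{thm}

Together with Theorem \ref{thm:upper} and (F1), these prove Theorem \ref{thm:main}.

\subsection{The hard instance for Theorem \ref{thm:query}.}

In the \emph{Yes instance}, $D=\N$ and $f(x)=\sign(w'\cdot x)$ with $w'\sim\N$.

For the \emph{No instance}, put $M=n^2$ and $\tau=\sqrt{(24\ln n)/n}$, and draw $w\sim\N$. Given $w$, draw independent pairs $(u_j,\xi_j)\in S^{n-1}\times\{\pm1\}$ for $j\le M$. Each pair has density
\[
\frac{\exp(\xi\,w\cdot u-1/2)}{Z(w)}
\]
with respect to the uniform measure, where $Z(w)$ is the normalizer. Let $z_j$ be $u_j$ times an independent radius, distributed as the norm of a standard Gaussian vector. Let $D$ be uniform on $z_1,\dots,z_M$, and let $f=\sign F$, where
\[
F(x)=w\cdot x-\sum_{j:\ |u_j\cdot x|>\tau|x|}\xi_j\,(u_j\cdot x).
\]

We record two estimates for $|w|^2\le2n$. For uniform $u$, the moments of the sphere give
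\[
\E\cosh(w\cdot u)=\sum_{k\ge0}\frac{(|w|^2/2)^k}{k!\;n(n+2)\cdots(n+2k-2)}.
\]
The $k$-th term lies between $1-k^2/n$ and $1$ times the $k$-th term of the series for $e^{|w|^2/(2n)}$. Hence
\begin{equation}\label{eq:Z}
\ln Z(w)=\frac{|w|^2-n}{2n}+O(1/n).
\end{equation}
The density of $u_j$ is at most $\cosh(w\cdot u)$, and the same series bounds its second moment by $\E\cosh(2w\cdot u)\le e^4$. For uniform $u$ and fixed $x$, the event $|u\cdot x|>\tau|x|$ has probability at most $2e^{-n\tau^2/2}=2n^{-12}$. So by Cauchy--Schwarz,
\begin{equation}\label{eq:cap}
\Pr\big[\,|u_j\cdot x|>\tau|x|\ \big|\ w\big]=O(n^{-6}).
\end{equation}

\begin{lem}\label{lem:far}
With probability $1-o(1)$, the function of the No instance is $1/25$-far under $D$.
\end{lem}

\begin{proof}
We may assume that $|w|^2=(1+o(1))n$. By \eqref{eq:cap}, with probability $1-o(1)$ we have $|u_j\cdot u_k|\le\tau$ for all $j\ne k$. In that case $f(z_j)=\sign(w\cdot u_j-\xi_j)$.

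For uniform $u$, the variable $w\cdot u$ tends in law to a standard normal $g_1$. Therefore
\[
\Pr[|w\cdot u_j|<1]\ge e^{-1/2}\Pr[|g_1|<1]-o(1)>0.41.
\]
With probability $1-o(1)$, at least $0.4M$ indices satisfy $|w\cdot u_j|<1$. For these indices $f(z_j)=-\xi_j$. Given $w$ and all the points, these labels are independent, and each takes either value with probability at least $1/(1+e^2)>0.11$. By Hoeffding's inequality, a fixed labeling disagrees with $f$ on more than $0.04M$ points except with probability $e^{-\Omega(M)}$. A union bound over the labelings in (F1) finishes the proof.
\end{proof}

\begin{lem}\label{lem:fool}
Suppose an algorithm receives $m\le n^{1/3}$ labeled samples and then makes $q\le n$ queries at once. The probabilities that it outputs Accept on the Yes and No instances differ by at most
\[
O\Big((q+m)\sqrt{\frac{m\log n}{n}}\Big)+o(1).
\]
\end{lem}

\begin{proof}
We may assume that the algorithm is deterministic. In the No instance, the sampled indices are distinct except with probability $m^2/M$. By symmetry, we may take the samples to be $z_1,\dots,z_m$.

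\emph{Changing the order of the draws.} Consider the following auxiliary experiment. Draw $(u_i,\xi_i)$ uniformly for $i\le m$, and draw $w'\sim\N$, all independently. Set
\[
w=w'+\sum_{i\le m}\xi_iu_i.
\]
Generate the other pairs, the radii and $f$ as in the No instance. With respect to the uniform measure on the first $m$ pairs and the measure $\N$ on $w$, this experiment has density
\[
\exp\Big(\sum_{i\le m}\xi_i\,w\cdot u_i-\frac12\Big|\sum_{i\le m}\xi_iu_i\Big|^2\Big).
\]
Its likelihood ratio with respect to the No instance is therefore
\[
R=Z(w)^m\exp\Big(-\sum_{i<k\le m}\xi_i\xi_k\,u_i\cdot u_k\Big).
\]
In the auxiliary experiment, the last sum has second moment at most $m^2/n=o(1)$. Also $\E\big||w|^2-n\big|=O(\sqrt n)$, so \eqref{eq:Z} shows that $m\ln Z(w)\to0$ in probability. Thus $R\to1$ in probability, and the total variation distance $\E\max(1-1/R,0)$ is $o(1)$. From now on we work in the auxiliary experiment.

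\emph{Coupling with a halfspace.} The points $z_1,\dots,z_m$ are now independent standard Gaussians, independent of $w'$. With the function $f'(x)=\sign(w'\cdot x)$ they form exactly the Yes instance. It remains to show that the runs on $f$ and on $f'$ usually coincide.

Let $\tilde u_1,\dots,\tilde u_m$ be the Gram--Schmidt orthonormalization of $u_1,\dots,u_m$, and put $b_i=\sign(w'\cdot\tilde u_i)$. The sine of the angle between $u_i$ and $\tilde u_i$ has second moment $(i-1)/n$. Two such directions give different signs with probability equal to their angle divided by $\pi$. So $b_i=f'(z_i)$ for all $i$, except with probability $O(m\sqrt{m/n})$.

Let $Q$ consist of $z_1,\dots,z_m$ and the $q$ points that the algorithm would query on receiving the labels $b_1,\dots,b_m$. If these are the labels given by $f'$, and if $f=f'$ on $Q$, then the two runs coincide.

Given $w$, the vectors $u_j$ with $j>m$ are independent of $Q$. By \eqref{eq:cap}, with probability $1-o(1)$ none of them appears in the sum defining $F(x)$ for any $x\in Q$. In that case, for all $x\in Q$,
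\[
F(x)=w'\cdot x+E(x),\qquad\text{where}\quad E(x)=\sum_{i\le m:\ |u_i\cdot x|\le\tau|x|}\xi_i\,(u_i\cdot x).
\]
So $f(x)\ne f'(x)$ forces $x\ne0$ and $|w'\cdot x|\le|E(x)|$.

To bound the probability of this last event, condition only on $z_1,\dots,z_m$ and $b_1,\dots,b_m$. This fixes $Q$. The signs $\xi_1,\dots,\xi_m$ are still uniform and independent of $w'$, so $\E|E(x)|\le\tau\sqrt m\,|x|$. In an orthonormal basis extending the $\tilde u_i$, the coordinates of $w'$ are independent normal or half-normal variables. Each has variance at least $1-2/\pi$. By (F3), the density of $w'\cdot x$ is at most $2/|x|$. Hence
\[
\Pr\big[|w'\cdot x|\le|E(x)|\big]\le4\tau\sqrt m.
\]
A union bound over $Q$ completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:query} and \ref{thm:sample}.}

\begin{proof}[Proof of Theorem \ref{thm:query}]
A distribution-robust tester outputs Accept on the Yes instance with probability at least $3/4$. By Lemma \ref{lem:far}, it does so on the No instance with probability at most $1/4+o(1)$. If it is non-adaptive and $m+q\le c(n/\log n)^{1/3}$, then Lemma \ref{lem:fool} bounds the difference by $O(c^{3/2})+o(1)$. This is a contradiction for small $c$.

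Now suppose an adaptive tester has cost at most $\frac14\log_2n$. Once its labeled samples and random bits are fixed, it is a decision tree with at most $n^{1/4}$ query nodes. Querying all of them at once gives a non-adaptive tester of cost $O(n^{1/4})$, which we have just ruled out.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Let $n$ be large and $m\le n/100$. We compare two random instances.

In the first, $D=\N$. We cut $\R^n$ into $k$ slabs of equal Gaussian mass, and let $f$ be an independent uniform sign on each slab. The correlation of $f$ with a fixed halfspace has mean zero and variance at most $1/k$. Halfspaces have a finite $0.01$-net under $\N$. So, as $k\to\infty$, the function $f$ is $1/4$-far with probability tending to one, and then the tester must output Reject with probability at least $3/4$. The labeled sample is within total variation distance $m^2/k$ of Gaussian points $x_i$ with independent uniform labels $b_i$.

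In the second instance, $w$ is a uniform unit vector and $f(x)=\sign(w\cdot x)$. A sample is $x=b\,(g+\alpha w)$, where $b$ is a uniform sign, $g$ is a standard Gaussian in $w^\perp$, and $\alpha>0$ is small. Its label is $b$. Since $f$ is a halfspace, the tester outputs Reject with probability at most $1/4$.

In both descriptions the labels are uniform and independent of the vectors $b_ix_i$, and the joint law of these vectors is rotation invariant. It therefore suffices to compare their Gram matrices. The first has law $W_n$. The second has law $W_{n-1}$, shifted by $\alpha^2$ in every entry. Since $W_{n-1}$ has a density, the effect of the shift on total variation distance vanishes as $\alpha\to0$.

By (F4), the likelihood ratio of $W_n$ to $W_{n-1}$ is proportional to $\sqrt{\det A}$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\chi_\nu\le1$, so $(\E\chi_\nu)^2\ge\nu-1$. The second moment of the likelihood ratio is thus
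\[
\prod_{\nu=n-m}^{n-1}\frac{\nu}{(\E\chi_\nu)^2}\le\frac{n-1}{n-m-1}\le1.02.
\]
The two Wishart laws are at total variation distance at most $\frac12\sqrt{0.02}<0.1$. For large $k$ and small $\alpha$, the tester cannot behave as required on both instances.
\end{proof}

\appendix
\section{Omitted proofs.}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:picky}]
Let $p_D$ be the acceptance probability of the picky tester on $(D,f)$. Let $p_\N$ be its acceptance probability on $(\N,f)$, for which we generate the samples ourselves. A constant number of parallel runs gives estimates $\hat p_D$ and $\hat p_\N$ that are both accurate to $0.05$ with probability at least $0.9$. Output Accept if $\hat p_D\ge0.4$. Otherwise output Reject if $\hat p_\N\le0.6$, and Tantrum if not.

Suppose both estimates are accurate. If $f$ is a halfspace, then $p_\N\ge3/4$, so the output is not Reject. If $f$ is $\epsilon$-far under $D$, then $p_D\le1/4$, so the output is not Accept. If $D=\N$, the two estimates differ by at most $0.1$, so the output is not Tantrum.
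\end{proof}

\end{document}
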